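# Can any planner beat input-dependent discounting in offline Input-Driven MDPs?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline RL, Input-Driven MDP, Discount factor, Minimax planning

## Summary

Lefebvre & Durand (2025) suggest that an agent with an imperfect input model should plan less far ahead at poorly modelled inputs. Discounting is a crude way to use that knowledge. The agent could instead solve a robust problem, minimize regret, or keep learning during deployment. We ask what is lost by only discounting. In the worst case over tasks, and among deterministic policies, almost nothing is lost. If the error set is centred on the model and has chi-square radius $v(z)$ at input $z$, it suffices to plan on the nominal model with the discount factor

$$\beta^\star(z)=\gamma\sqrt{1-v(z)}.$$

## Contribution(s)

1. We prove that $\beta^\star$ is minimax among all planners up to $\tilde O(m\epsilon)$, simultaneously for all monotone Lipschitz losses (Theorem 1). Here $\epsilon$ bounds the relative model error and $m\le|\mathcal Z|$ counts the input regimes. The bound is independent of the horizon and of mixing times.
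   **Context:** Jiang et al. (2015) and Lefebvre & Durand (2025) bound the loss of a constant discount factor from above. They do not compare it with other planners.
2. When regime changes are modelled correctly and errors are bounded entrywise, $\beta^\star$ is exactly minimax and essentially unique (Theorem 2).
   **Context:** The earlier result on input-dependent discounts is a continuity bound under a convexity assumption.
3. Tuning one constant discount to the starting input can forfeit almost all the return (Proposition 1). No input-dependent discount can improve the order $m\epsilon$ in Theorem 1 (Theorem 3).
   **Context:** Both statements hold even when the discount is tuned with knowledge of the true environment.

## Abstract

We study offline Input-Driven MDPs whose input model is more reliable at some inputs than at others. We give an explicit discount factor that depends only on the model error at the current input. Up to a small additive term, every failure of the resulting planner can be forced on every other deterministic planner. We determine the order of this term up to a logarithm and identify a class of models where it is zero.

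## 1 Introduction

An Input-Driven MDP (IDMDP) separates a controlled state from an exogenous input such as demand or weather (Mao et al., 2018). When the input model is learned offline, its errors accumulate along trajectories, and a shorter planning horizon can give a better policy. Lefebvre & Durand (2025) quantify this tradeoff. They also define the best discount factor for each starting input and call for further work on input-dependent horizons.

Their definition requires the true environment, so it gives no rule to follow. It also compares discount factors only with one another. We ask instead whether one number per input can do the work of an arbitrary planner.

There are reasons to expect that it cannot. The right horizon could depend on the rewards, on errors far downstream, or on the way performance is measured.

**Contributions** We show that none of these matters in the worst case when $m\epsilon$ is small. Exogeneity turns planning into a choice of weights on input histories, and comparing planners becomes a testing problem (Section 3). The remaining difficulty is that model errors also change which inputs are visited, and hence how much discounting is applied. We control this feedback without any mixing assumption (Section 4) and show that it has a real cost (Section 5).

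## 2 Problem setting: IDMDPs with input-dependent model error

**Tasks** Fix a finite input space $\mathcal Z$, an initial input $z_0$, and an evaluation discount $\gamma\in(0,1)$. Inputs follow a Markov kernel $P(z'|z)$ that is unaffected by states and actions.

A *task* is the rest of the IDMDP: finite sets $\mathcal S$ and $\mathcal A$, an initial state, a state kernel $P_s$, and a reward function $R:\mathcal Z\times\mathcal S\times\mathcal A\to[0,1]$. As in the Exo-MDP setting (Sinclair et al., 2023), the task is known. Values are normalized to lie in $[0,1]$:

$$J_P^\pi=(1-\gamma)\,\mathbb E_P^\pi\sum_{t\ge0}\gamma^tR(Z_t,S_t,A_t),\qquad J_P^\star=\max_\pi J_P^\pi .$$

We keep $\gamma$ fixed across tasks, as Jiang et al. (2015) do, in place of the task-dependent Blackwell discount factor.

**Model error** The agent has a model $\widehat P$ and knows that $P$ belongs to a set $\mathcal U$.

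**Assumption 1 (Centred errors).** *There are $\epsilon\in(0,1)$ and $v:\mathcal Z\to[0,\epsilon^2]$ such that every $P\in\mathcal U$ has the form $P(z'|z)=\widehat P(z'|z)(1+\xi(z,z'))$, with*

$$|\xi|\le\epsilon,\qquad \sum_{z'}\widehat P(z'|z)\,\xi(z,z')^2\le v(z)\quad\text{for all }z.$$

*Moreover, $\mathcal U$ contains two opposite kernels $P_\pm=\widehat P(1\pm\xi^\star)$ for which the second inequality is an equality at every $z$.*

The sum is the divergence $\chi^2(P(\cdot|z)\,\|\,\widehat P(\cdot|z))$. The assumption covers any product over $z$ of compact sets that are symmetric about $\widehat P(\cdot|z)$ and have relative error at most $\epsilon$. One takes $v(z)$ to be the largest divergence in the set at $z$.

**Remark 1 (Offline data).** Let $\widehat P(z'|z)=N(z,z')/N(z)$ be an empirical kernel with at least two observed successors per input. The usual chi-square confidence sets have radii $v(z)=d(z)/N(z)$, where $d(z)$ is a chi-square quantile. They satisfy Assumption 1 with $\epsilon^2=\max d(z)/N(z,z')$, the maximum being over observed transitions, whenever this number is below one.

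**Planners** A *planner* knows everything except which $P\in\mathcal U$ is true. It maps each task to a deterministic policy, which may depend on the whole history and so may learn online. An *outcome* of a planner is a pair $(a,b)=(J_P^\star,J_P^\pi)$, where $P\in\mathcal U$ and $\pi$ is its output on some task. The *planning loss* is $a-b$. The *minimax planning loss* $\Lambda$ is the infimum over planners of the supremum of $a-b$ over their outcomes.

For $\beta:\mathcal Z\to[0,1)$, the *discounting planner* returns a policy $\pi_\beta$ that maximizes

$$\mathbb E_{\widehat P}^\pi\sum_{t\ge0}\Big(\prod_{j<t}\beta(Z_j)\Big)R(Z_t,S_t,A_t).$$

Value iteration with $\beta(z)$ in place of $\gamma$ gives a stationary maximizer. Ties may be broken arbitrarily.

**Definition 1 ($\delta$-optimal planner).** *A pair $(a,b)\in\mathbb R^2$ is* unavoidable *if, for every $\eta>0$, there is a task on which every deterministic policy $\pi$ satisfies*

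$$J_P^\star\ge a-\eta\quad\text{and}\quad J_P^\pi\le b+\eta\qquad\text{for some }P\in\mathcal U.$$

*A planner is* $\delta$-optimal *if $(a-\delta,b+\delta)$ is unavoidable for each of its outcomes $(a,b)$.*

This definition does not commit to a loss. Let $\ell(a,b)$ be nondecreasing in $a$, nonincreasing in $b$, and $1$-Lipschitz in each. If $(a,b)$ is an outcome of a $\delta$-optimal planner, every other planner has an outcome with loss at least $\ell(a,b)-2\delta-2\eta$. A $\delta$-optimal planner is therefore minimax within $2\delta$ for all such losses at once.

## 3 Shallow planning as a weighting of input histories

Let $\mathcal H$ be the set of finite input histories $h=(z_0,\dots,z_t)$ that have positive probability under $\widehat P$. Define

$$\mu_P(h)=(1-\gamma)\prod_{j<t}\gamma P(z_{j+1}|z_j),\qquad \nu_\beta(h)=(1-\gamma)\prod_{j<t}\beta(z_j)\widehat P(z_{j+1}|z_j).$$

Write $\mu_\pm=\mu_{P_\pm}$ and $\mu(r)=\sum_h\mu(h)r(h)$.

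Let $r^\pi(h)\in[0,1]$ be the expected reward of $\pi$ at time $t$ given the inputs $h$. Since inputs are exogenous, $r^\pi$ does not depend on the input kernel. Hence

$$J_P^\pi=\mu_P(r^\pi),\qquad \pi_\beta\in\operatorname*{argmax}_\pi\ \nu_\beta(r^\pi).\tag{1}$$

The next two lemmas describe what discounting guarantees and what no planner can avoid.

**Lemma 1 (Guarantee).** *Every outcome $(a,b)$ of $\pi_\beta$ under a kernel $P$ satisfies, for all $x\in\mathbb R$,*

$$e^{-x}(1-a)+e^xb\ \ge\ G_P(x):=\sum_{h}\Big[\min(e^{-x}\mu_P,\nu_\beta)+\min(e^{x}\mu_P,\nu_\beta)-\nu_\beta\Big](h).$$

**Lemma 2 (Barrier).** *Let $B(x)=\sum_h\min\big(e^{-x}\mu_+(h),e^x\mu_-(h)\big)$. A pair $(a,b)$ is unavoidable if*

$$e^{-x}(1-a)+e^xb\ \ge\ \max\{B(x),B(-x)\}\quad\text{for all }x\in\mathbb R.$$

The proofs are in Supp. Sec. 8 and 9. It remains to find a discount for which the guarantee reaches the barrier.

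## 4 Input-dependent planning

Suppose first that $\xi^\star(z,z')=\pm\sqrt{v(z)}$. Then $\sqrt{P_+P_-}=\widehat P\sqrt{1-v}$ entrywise, so the discount

$$\beta^\star(z)=\gamma\sqrt{1-v(z)}\tag{2}$$

weights each history by the geometric mean of its weights under the two extreme kernels. We show that (2) works for every set satisfying Assumption 1. The accuracy depends on the following structure in the input space.

**Definition 2 (Regimes).** *A partition of $\mathcal Z$ is a partition into* regimes *if $v(z)$ and the probabilities $\widehat P(c|z)$ of moving to each block $c$ depend only on the block containing $z$. We write $m$ for the number of regimes.*

Singletons always qualify, so one may take $m=|\mathcal Z|$. If $v$ is constant, one may take $m=1$.

From now on, unmarked expectations refer to the input chain under $\widehat P$ started at $z_0$, together with an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. The next lemma decouples small per-step fluctuations from the path of the chain.

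**Lemma 3 (Decoupling).** *Let $Y_t$ be complex random variables such that, given the past, the law of $(Y_t,Z_{t+1})$ is a fixed function of $Z_t$. Let $y:\mathcal Z\to[0,1]$ be constant on regimes. Suppose that*

$$|Y_t|\le1,\qquad |Y_t-y(Z_t)|\le\alpha,\qquad \big|\mathbb E[Y_t\mid Z_t]-y(Z_t)\big|\le\alpha\,(1-y(Z_t)).$$

*Then*

$$\Big|\mathbb E\prod_{t<T}Y_t-\mathbb E\prod_{t<T}y(Z_t)\Big|\le(2m+1)\alpha.$$

The proof charges the correlation between $Y_t$ and the future to the last visit to each regime (Supp. Sec. 10). This is why neither the horizon nor a mixing time appears.

**Theorem 1 (Optimality among all planners).** *There is an absolute constant $C$ such that, under Assumption 1, the planner $\pi_{\beta^\star}$ is $\delta$-optimal with*

$$\delta=C\,m\epsilon\,\log\Big(2+\frac1{m\epsilon}\Big).$$

*Its worst-case planning loss and the minimax loss $\Lambda$ both lie within $\delta$ of*

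$$\mathbb E\big[\operatorname{erf}(\sqrt K)\big],\qquad K=-\tfrac12\sum_{t<T}\log\big(1-v(Z_t)\big).$$

The proof is in Supp. Sec. 11. The minimax loss is global: it is set by the error accumulated along a trajectory. The discount that attains it is local. It does not depend on the task, the loss, the starting input, or the errors at other inputs.

Substantial losses occur at horizons of order $1/\epsilon^2$ and beyond. For fixed $m$, the term $\delta$ tends to zero with $\epsilon$ uniformly over all such horizons. In the setting of Remark 1, with $\gamma$ near one, the rule reads

$$1-\beta^\star(z)\approx(1-\gamma)+\frac{d(z)}{2N(z)}.$$

The error term disappears in the following case. An example is a known calendar that determines how reliable the forecasts are.

**Assumption 2 (Known regime dynamics).** *Every $P\in\mathcal U$ satisfies $P(c|z)=\widehat P(c|z)$ for all regimes $c$ and inputs $z$, and $|\xi(z,z')|\le\sqrt{v(z)}$.*

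**Theorem 2 (Exact optimality and uniqueness).** *Under Assumptions 1 and 2, the planner $\pi_{\beta^\star}$ is $0$-optimal for all $m$, $\epsilon$ and $\gamma$, and $\Lambda=\frac12\|\mu_+-\mu_-\|_1$.*

*Conversely, suppose that $\beta$ is constant on regimes and that $\pi_\beta$ has worst-case planning loss $\Lambda$. Then every history $(z_0,\dots,z_t)\in\mathcal H$, however long, satisfies*

$$\sqrt{\frac{1-\epsilon}{1+\epsilon}}\ \le\ \prod_{j<t}\frac{\beta(z_j)}{\beta^\star(z_j)}\ \le\ \sqrt{\frac{1+\epsilon}{1-\epsilon}}.$$

*In particular, $\beta=\beta^\star$ on every reachable regime that can follow itself.*

The proof is in Supp. Sec. 12.

**Remark 2 (Similar inputs).** Lefebvre & Durand (2025, Theorem 2) show that similar inputs have similar optimal discounts if the planning loss is strongly convex in the discount. In a finite IDMDP that loss takes finitely many values, since there are finitely many stationary deterministic policies. The hypothesis therefore fails on every nondegenerate interval. For the minimax discount, (2) gives $|\beta^\star(z)^2-\beta^\star(z')^2|=\gamma^2|v(z)-v(z')|$ with no convexity assumption. The relevant similarity is that of the model errors.

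## 5 Examples

Both examples take $\mathcal U=\{P_+,P_-\}$ and use two components.

- The *calm input* is absorbing and has $v=0$.
- The *coin* is a closed regime with two inputs, heads and tails, and is entered at heads. Each later step is a toss. It gives heads with probability $1/2$ under $\widehat P$ and $(1\pm\epsilon)/2$ under $P_\pm$, so $v=\epsilon^2$.

### 5.1 Fork IDMDP

Under all three kernels, $z_0$ leads to the calm input or to the coin with probability $1/2$ each. Theorem 2 applies. The measures $\mu_\pm$ agree on the histories that avoid the coin, which carry at least half of the mass. So $\pi_{\beta^\star}$ loses at most $1/2$ on every task.

**Proposition 1 (One discount per starting input is not enough).** *Fix $\epsilon\in(0,1)$ and $\eta\in(0,1/3)$. For all $\gamma$ close enough to one, there is a task on which, under $P_+$, the policy $\pi_{\beta^\star}$ is optimal and earns at least $1-3\eta$, while every constant discount earns at most $\eta$.*

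The proof is in Supp. Sec. 13. In particular, the oracle discount of Lefebvre & Durand (2025, Equation 6) fails on this task. The discount has to change along the trajectory.

### 5.2 Corridor IDMDP

The input walks on the integers from $z_0=0$. It steps right with probability $1/2$ under $\widehat P$ and $(1\pm\epsilon)/2$ under $P_\pm$, and steps left otherwise. Position $-k$ is the calm input, and position $k$ is the entrance to the coin. Assumption 1 holds with $m=2k+1$ regimes.

**Theorem 3 (The order $m\epsilon$ is necessary).** *Let $k\ge1$ and $m\epsilon\le1$. For all $\gamma$ close enough to one, there is a task on which, under $P_+$, the planning loss of $\pi_\beta$ is at least $\Lambda+m\epsilon/14$ for every $\beta:\mathcal Z\to[0,1)$.*

The proof is in Supp. Sec. 14. Theorem 1 is thus sharp up to its logarithm, and no other discount formula can remove the gap.

## 6 Related Work

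**Model error and the planning horizon** Jiang et al. (2015) bound the loss of shallow planning on an estimated model. Lefebvre & Durand (2025) do so for input models. Hu et al. (2022) relate a lower discount to pessimism. Lobel & Parr (2024) prove a tight simulation lemma under $\ell_1$ error, from which Bhamidipaty et al. (2026) derive a tight horizon below which a model cannot badly misrank two policies. These results concern one global horizon. To our knowledge, no earlier work derives an input-dependent discount that is minimax against arbitrary planners.

**State-dependent discounting and regret** Wei & Guo (2011) and Stachurski & Zhang (2021) develop dynamic programming for a given state-dependent discount. Rathnam et al. (2023) choose local regularization to minimize the mean squared error of the transition estimate, and note that their rule does not translate into a local discount. Minimax regret on one given MDP is studied by Xu & Mannor (2009) and Rigter et al. (2021).

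**Techniques** Lemma 2 combines Neyman–Pearson duality with the two-point method (Le Cam, 1973). The reduction to coin tosses in Theorem 2 is a standard convex-order argument, similar to the one behind optimal composition in differential privacy (Kairouz et al., 2015). Geometric-mean transition weights occur in variational inference (MacKay, 1997). Our Fourier identities are versions of those of Lewis (2001) and Craig (1991). Mixing-free perturbation bounds of order $m\epsilon$ are known for stationary distributions (O'Cinneide, 1993; see also Thiede et al., 2015). Lemma 3 is an analogue for products along a trajectory.

## 7 Conclusion

When the error set is centred on the model and $m\epsilon$ is small, ordinary value iteration with the discount $\gamma\sqrt{1-v(z)}$ nearly matches the worst-case performance of every deterministic planner. Under Assumption 2 the match is exact. When errors also steer the input between regimes, a gap of order $m\epsilon$ can remain, whatever discount is used.

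**Limitations and future work** Optimality is in the worst case over tasks and over $\mathcal U$. The hard tasks store long input histories in their state, and other planners may do better on a particular task or on average over datasets. Randomized policies can hedge between the two options of a hard task, and we do not claim optimality against them. Assumption 1 excludes transitions that the model considers impossible. Finally, Theorem 3 uses a set of two kernels, and the gap may be smaller when $\mathcal U$ is a product over inputs.

# Supplementary Materials

## 8 Proof of Lemma 1

Write $\mu=\mu_P$ and $\nu=\nu_\beta$. Let $r^\star$ and $\hat r$ be the functions $r^\pi$ of an optimal policy and of $\pi_\beta$. A convex combination of two numbers is at least their minimum, so

$$e^{-x}\mu(1-r^\star)+\nu(r^\star)\ge\sum_h\min(e^{-x}\mu,\nu),\qquad e^x\mu(\hat r)+\nu(1-\hat r)\ge\sum_h\min(e^x\mu,\nu).$$

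By (1), we have $\mu(1-r^\star)=1-a$, $\mu(\hat r)=b$, and $\nu(r^\star)+\nu(1-\hat r)\le\nu(1)<\infty$. Adding the two inequalities proves the lemma. ∎

## 9 Proof of Lemma 2

**Menu tasks** Given two functions $\mathcal H\to[0,1]$, called *options*, and a depth $D$, we build a finite task. The first action selects an option $r$, and later actions have no effect. The state stores this choice and the past inputs. The reward at time $t\le D$ is $r(Z_0,\dots,Z_t)$. After time $D$, the state is absorbing with zero reward.

The true value of option $r$ lies in $[\mu_P(r)-\gamma^{D+1},\mu_P(r)]$. Its planning value in (1) tends to $\nu_\beta(r)$ as $D\to\infty$.

**Choice of the options** The set

$$\mathcal C=\big\{(\mu_+(1-r),\mu_-(r)):r\in[0,1]^{\mathcal H}\big\}$$

is convex. It is also compact, as a continuous image of a compact product space. Suppose that $(1-a,b)$ lies outside the closed convex set $\mathcal C+\mathbb R_+^2$. Strict separation gives weights $w_1,w_2$, necessarily nonnegative, such that

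$$w_1(1-a)+w_2b<\min_r\big[w_1\mu_+(1-r)+w_2\mu_-(r)\big]=\sum_h\min(w_1\mu_+,w_2\mu_-).$$

By continuity we may take both weights positive. By scaling we may then take $(w_1,w_2)=(e^{-x},e^x)$, which contradicts the hypothesis on $B(x)$.

Hence some $r_+$ satisfies $\mu_+(r_+)\ge a$ and $\mu_-(r_+)\le b$. Exchanging the two kernels and using $B(-x)$ gives $r_-$ with $\mu_-(r_-)\ge a$ and $\mu_+(r_-)\le b$.

Consider the menu task with options $r_+$ and $r_-$. A deterministic policy selects some $r_\sigma$ before seeing any transition. Under $P_{-\sigma}$ it earns at most $b$, while the other option earns at least $a-\gamma^{D+1}$. Taking $D$ large completes the proof. ∎

## 10 Proof of Lemma 3

Let $\mathbb E_z$ denote expectation for the chain started at $z$. Put

$$f(z)=\mathbb E_z\prod_{t<T}y(Z_t),\qquad \tilde f(z)=\mathbb E_z\prod_{t<T}Y_t,\qquad Q=\sum_{t\ge0}\gamma^t\widehat P^t.$$

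The function $f$ takes values in $[0,1]$. It is constant on regimes, because the regime process is itself a Markov chain. Conditioning on the first step gives

$$f=1-\gamma+\gamma y\,\widehat Pf,\qquad \tilde f(z)=1-\gamma+\gamma\,\mathbb E_z[Y_0\tilde f(Z_1)].$$

Let $e(z)=\gamma\,\mathbb E_z[(Y_0-y(z))f(Z_1)]$. Since $|Y_0|\le1$, we get $|\tilde f-f|\le\gamma\widehat P|\tilde f-f|+|e|$, and therefore $|\tilde f-f|\le Q|e|$. Splitting $f(Z_1)$ into its mean and its fluctuation gives

$$|e(z)|\le\alpha\gamma(1-y(z))\widehat Pf(z)+\alpha\gamma\,\mathbb E_z\big|f(Z_1)-\widehat Pf(z)\big|.\tag{3}$$

**First term** Let $u=1-f$. The equation for $f$ gives

$$u-\gamma\widehat Pu=\gamma(1-y)\widehat Pf\ge0.\tag{4}$$

Applying $Q$ to the first term of (3) therefore gives $\alpha u\le\alpha$.

**Second term** Start the chain at $z$, and let $\tau\in\{1,2,\dots,\infty\}$ be its first return time to the regime of $z$. By (4), $\gamma^tu(Z_t)$ is a nonnegative supermartingale. Since $u$ is constant on regimes, optional stopping gives

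$$\gamma u(Z_1)\ge u(z)\,\mathbb E_z[\gamma^\tau\mid Z_1].$$

Using (4) again, and then $u\le1$,

$$\gamma\big(\widehat Pu(z)-u(Z_1)\big)\le u(z)-\gamma u(Z_1)\le1-\mathbb E_z[\gamma^\tau\mid Z_1].$$

The left side has mean zero and the right side is nonnegative. The mean absolute value of a centred variable is twice the mean of its positive part. Hence

$$\gamma\,\mathbb E_z\big|f(Z_1)-\widehat Pf(z)\big|\le2p(z),\qquad p(z):=1-\mathbb E_z\gamma^\tau=\Pr\nolimits_z(\tau>T).$$

By the Markov property and the memorylessness of $T$, the quantity $\gamma^t\,\mathbb E\,p(Z_t)$ is the probability that $t\le T$ and that the regime of $Z_t$ is not visited at times $t+1,\dots,T$. At most $m$ times $t$ have this property, so $Qp(z_0)\le m$.

The second term of (3) thus contributes at most $2m\alpha$, and the lemma follows. ∎

## 11 Proof of Theorem 1

Take $\beta=\beta^\star$. All constants in $O(\cdot)$ are absolute.

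**Step 1: Likelihood ratios.** Let $\kappa(z)=-\frac12\log(1-v(z))$, so that $K=\sum_{t<T}\kappa(Z_t)$. For $P\in\mathcal U$, put

$$\xi_t=\xi(Z_t,Z_{t+1}),\qquad L=\prod_{t<T}(1+\xi_t).$$

Define $\xi^\star_t$ and $L_\pm$ in the same way for $P_\pm$. The history $(Z_0,\dots,Z_T)$ has law $\mu_{\widehat P}$. Relative to this law, $\mu_P$ has density $L$ and $\nu_{\beta^\star}$ has density $e^{-K}$. Therefore

$$G_P(x)=\mathbb E\,g_x(L,e^{-K}),\qquad g_x(l,w)=\min(e^{-x}l,w)+\min(e^xl,w)-w,\tag{5}$$

$$B(x)=\mathbb E\Big[\sqrt{L_+L_-}\;e^{-|X^\star-x|}\Big],\qquad X^\star=\tfrac12\log\frac{L_+}{L_-}=\sum_{t<T}\operatorname{artanh}\xi_t^\star.\tag{6}$$

The function $g_x$ is concave in $l$. With $F(s)=\min(e^s,1)$,

$$g_x(we^s,w)=w\,\big[F(s-x)+F(s+x)-1\big].\tag{7}$$

For $C$ large enough, $m\epsilon>1/4$ implies $\delta\ge1$, and the theorem is then trivial. In the rest of this section we assume $m\epsilon\le1/4$. In particular, $v/2\le\kappa\le v$ and $\kappa=v/2+O(v^2)$.

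**Step 2: Fourier identities.** Let $\Omega$ be an independent standard Cauchy variable. Then $\mathbb E\cos(\Omega s)=e^{-|s|}$. Integrating in $s$ gives $\mathbb E[\sin(\Omega s)/\Omega]=\operatorname{sgn}(s)(1-e^{-|s|})$. These two expressions sum to $2F(s)-1$, so

$$F(s-x)+F(s+x)-1=\mathbb E\Big[\cos(\Omega x)\Big(\cos(\Omega s)+\frac{\sin(\Omega s)}\Omega\Big)\Big].\tag{8}$$

Direct integration against the Cauchy density also gives, for $s>0$,

$$\mathbb E\min(1,s|\Omega|)=O\big(s\log(2+1/s)\big).\tag{9}$$

We compare both $G_P$ and $B$ with the even function

$$\Psi(x)=\mathbb E[\cos(\Omega x)\phi(\Omega)],\qquad\phi(\omega)=\mathbb E\,e^{-(1+\omega^2)K}.$$

Note that $\phi(\omega)=\mathbb E\prod_{t<T}y(Z_t)$ for $y=e^{-(1+\omega^2)\kappa}$, which is constant on regimes. If $|\omega|\le1/\epsilon$, then $(1+\omega^2)\kappa\le2$, and hence

$$1-y\ge(1+\omega^2)v/5.\tag{10}$$

**Step 3: The guarantee.** We first raise the variance of the error to its maximum. Let $v_P(z)=\mathbb E[\xi_t^2\mid Z_t=z]\le v(z)$, let $\sigma_t$ be independent fair signs, and put

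$$\zeta_t=\xi_t+\sigma_t\sqrt{v(Z_t)-v_P(Z_t)}.$$

Given $Z_t$, the variable $\zeta_t$ has mean zero and variance $v(Z_t)$. Also $|\zeta_t|\le2\epsilon\le1/2$. Define

$$\lambda_t=\log(1+\zeta_t)+\kappa(Z_t),\qquad X=\sum_{t<T}\lambda_t,\qquad\psi(\omega)=\mathbb E\big[e^{-K}e^{i\omega X}\big].$$

The average of $e^{-K+X}=\prod_{t<T}(1+\zeta_t)$ over the signs is $L$. Jensen's inequality in (5), followed by (7) and (8), gives

$$G_P(x)\ge\mathbb E\Big[\cos(\Omega x)\Big(\operatorname{Re}\psi(\Omega)+\frac{\operatorname{Im}\psi(\Omega)}{\Omega}\Big)\Big].\tag{11}$$

Fubini's theorem applies because $|\sin(\Omega X)/\Omega|\le|X|$ and $\mathbb E|X|<\infty$.

We now apply Lemma 3 to $Y_t=e^{-\kappa(Z_t)}e^{i\omega\lambda_t}$. Condition on $Z_t=z$, and write $v=v(z)$ and $\kappa=\kappa(z)$. The expansion $\lambda_t=\zeta_t-\zeta_t^2/2+v/2+O(|\zeta_t|^3+v^2)$ yields

$$|\lambda_t|=O(\epsilon),\quad \mathbb E\lambda_t=O(\epsilon v),\quad\mathbb E\lambda_t^2=v+O(\epsilon v),\quad\mathbb E|\lambda_t|^3=O(\epsilon v).$$

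For $|\omega|\le1/\epsilon$, Taylor's theorem then shows that both $\mathbb Ee^{i\omega\lambda_t}$ and $e^{-\omega^2\kappa}$ equal

$$1-\omega^2v/2+O\big(\epsilon|\omega|(1+\omega^2)v\big).$$

Moreover, $|Y_t-y(z)|\le|\omega\lambda_t|+\omega^2\kappa=O(\epsilon|\omega|)$. By (10), Lemma 3 applies with $\alpha=O(\epsilon|\omega|)$. Since $|\psi|$ and $\phi$ are at most one, we obtain for all real $\omega$

$$|\psi(\omega)-\phi(\omega)|=O\big(\min(1,m\epsilon|\omega|)\big).$$

As $\phi$ is real, it follows that $|\operatorname{Im}\psi(\omega)/\omega|=O(m\epsilon)$. By (9) and (11), for $C$ large enough,

$$G_P(x)\ge\Psi(x)-\delta\quad\text{for all }x\in\mathbb R\text{ and }P\in\mathcal U.\tag{12}$$

**Step 4: The barrier.** Let

$$Y_t^\star=\sqrt{1-(\xi_t^\star)^2}\;e^{i\omega\operatorname{artanh}\xi_t^\star},\qquad \psi^\star(\omega)=\mathbb E\prod_{t<T}Y_t^\star.$$

By (6), $B(x)=\mathbb E\operatorname{Re}[e^{-i\Omega x}\psi^\star(\Omega)]$. For $|\omega|\le1/\epsilon$,

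$$Y_t^\star=1+i\omega\xi^\star_t-\tfrac12(1+\omega^2)(\xi^\star_t)^2+O\big((1+|\omega|)^3|\xi_t^\star|^3\big).$$

Given $Z_t=z$, the variable $\xi_t^\star$ has mean zero and variance exactly $v=v(z)$. So both $\mathbb E[Y_t^\star\mid Z_t=z]$ and $y(z)$ equal

$$1-\tfrac12(1+\omega^2)v+O\big(\epsilon(1+|\omega|)^3v\big).$$

Also $|Y_t^\star-y(z)|=O(\epsilon(1+|\omega|))$. Lemma 3, inequality (10), and the trivial bound $|\psi^\star-\phi|\le2$ give, for all real $\omega$,

$$|\psi^\star(\omega)-\phi(\omega)|=O\big(m\epsilon+\min(1,m\epsilon|\omega|)\big).$$

By (9) and the evenness of $\Psi$, for $C$ large enough,

$$\max\{B(x),B(-x)\}\le\Psi(x)+\delta\quad\text{for all }x\in\mathbb R.\tag{13}$$

**Step 5: Conclusion.** Let $(a,b)$ be an outcome of $\pi_{\beta^\star}$. Replacing it by $(a-\delta,b+\delta)$ increases $e^{-x}(1-a)+e^xb$ by at least $2\delta$. By Lemma 1, (12) and (13), the shifted pair satisfies the hypothesis of Lemma 2. This proves $\delta$-optimality.

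Taking $x=0$ in Lemma 1 and (12) gives $a-b\le1-\Psi(0)+\delta$.

For the lower bound, take $1-a=b=(\Psi(0)+\delta)/2$. Since $\phi\ge0$, we have $\Psi(x)\le\Psi(0)$. By (13) and Lemma 2 this pair is unavoidable, so $\Lambda\ge1-\Psi(0)-\delta$.

Finally, $\mathbb E\,e^{-(1+\Omega^2)s}=1-\operatorname{erf}(\sqrt s)$ for $s\ge0$. Indeed, both sides are continuous, equal one at zero, and have derivative $-e^{-s}/\sqrt{\pi s}$ for $s>0$. Hence $1-\Psi(0)=\mathbb E\operatorname{erf}(\sqrt K)$. ∎

## 12 Proof of Theorem 2

We use (5), (6) and (7), which hold for every $\epsilon<1$.

**Optimality** Condition on $T$ and on the regimes $c_0,\dots,c_T$ of $Z_0,\dots,Z_T$. Then $K$ and $\epsilon_t=\sqrt{v(Z_t)}$ are constants. Since $\widehat P(c_{t+1}|z)$ is the same for all $z\in c_t$, the conditioned inputs form a Markov chain. Its transition probabilities are $\widehat P(z'|z)/\widehat P(c_{t+1}|z)$ for $z'\in c_{t+1}$.

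By Assumption 2, under this conditioning $\xi_t$ has mean zero given $Z_0,\dots,Z_t$, and it lies in $[-\epsilon_t,\epsilon_t]$. Among mean-zero variables in that interval, the expectation of a concave function is minimized by a fair sign times $\epsilon_t$. Replacing $\xi_{T-1},\dots,\xi_0$ in turn by such independent variables can therefore only decrease (5).

For $\xi^\star$, the equality in Assumption 1 forces $|\xi_t^\star|=\epsilon_t$. So the $\xi^\star_t$ already are independent fair signs times $\epsilon_t$. It follows that $G_P\ge G_{P_+}$, that $L_\pm=e^{-K\pm X^\star}$, and that $X^\star$ is conditionally symmetric. Using this symmetry and the identity $F(s)+F(-s)-1=e^{-|s|}$,

$$G_{P_+}(x)=\mathbb E\Big[e^{-K}\big(F(X^\star-x)+F(x-X^\star)-1\big)\Big]=\mathbb E\big[e^{-K}e^{-|X^\star-x|}\big]=B(x)=B(-x).$$

Lemmas 1 and 2 now give $0$-optimality.

Taking $x=0$ gives $\Lambda\le1-B(0)=\frac12\|\mu_+-\mu_-\|_1$. Let $\Delta=\operatorname{sgn}(\mu_+-\mu_-)$. The symmetry of $X^\star$ gives

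$$\mu_+(\Delta)=-\mu_-(\Delta)=\tfrac12\|\mu_+-\mu_-\|_1.$$

Menu tasks with options $(1\pm\Delta)/2$ and increasing depth give the matching lower bound on $\Lambda$.

**Uniqueness** Suppose that $\pi_\beta$ has worst-case loss $\Lambda$, and write $\nu=\nu_\beta$. We claim that, for $\Gamma:\mathcal H\to[-1,1]$,

$$\nu(\Gamma)\le0\quad\Longrightarrow\quad\mu_+(\Gamma)\le\Lambda\ \text{ and }\ \mu_-(\Gamma)\le\Lambda.\tag{14}$$

Indeed, for $\eta\in(0,1)$ let $\Gamma_\eta=(1-\eta)\Gamma-\eta$, so that $\nu(\Gamma_\eta)<0$. On a deep enough menu task with options $(1\pm\Gamma_\eta)/2$, the planner selects $(1-\Gamma_\eta)/2$. Letting $D\to\infty$ gives $\mu_\pm(\Gamma_\eta)\le\Lambda$, and letting $\eta\to0$ proves (14).

The history $h_0=(z_0)$ has mass $1-\gamma$ under $\mu_\pm$ and $\nu$, so $\Delta(h_0)=0$. If $\nu(\Delta)<0$, then $\Delta+\eta\mathbf 1_{h_0}$ contradicts (14) for small $\eta>0$. If $\nu(\Delta)>0$, then $-\Delta+\eta\mathbf 1_{h_0}$ does. Hence $\nu(\Delta)=0$.

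Now take $h\ne h_0$ with $X^\star(h)\ge0$. For small $\eta>0$, the function

$$\Gamma=\Delta-\eta\mathbf 1_h+\eta\,\frac{\nu(h)}{1-\gamma}\,\mathbf 1_{h_0}$$

takes values in $[-1,1]$ and has $\nu(\Gamma)=0$. Applying (14) to $\Gamma$ under $\mu_+$ and to $-\Gamma$ under $\mu_-$ gives $\mu_-(h)\le\nu(h)\le\mu_+(h)$. Dividing by $\nu_{\beta^\star}(h)$, for $h=(z_0,\dots,z_t)$,

$$e^{-X^\star(h)}\le\prod_{j<t}\frac{\beta(z_j)}{\beta^\star(z_j)}\le e^{X^\star(h)}.$$

The product depends only on the regime path of $h$. Along a possible regime path, every pattern of signs $\xi_j^\star=\pm\epsilon_j$ has positive probability. Choose each sign opposite to the running sum of the terms $\operatorname{artanh}\xi_j^\star$, and flip all signs at the end if the total is negative. This gives a history with the same regime path and $0\le X^\star\le\operatorname{artanh}\epsilon$, which proves the stated bounds.

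If a reachable regime can follow itself, repeating it arbitrarily often forces $\beta=\beta^\star$ on that regime. ∎

## 13 Proof of Proposition 1

Call a history *$n$-biased* if it contains at least $n$ tosses and their fraction of heads is at least $1/2+\epsilon/4$. By Hoeffding's inequality, $j$ tosses reach this fraction with probability at most $e^{-j\epsilon^2/8}$ under $\widehat P$. They miss it with probability at most $e^{-j\epsilon^2/8}$ under $P_+$.

Choose $n$ with $e^{-n\epsilon^2/8}\le\eta$. Use a menu task of depth $D=\lceil(1-\gamma)^{-2}\rceil$ with the following options, where unlisted rewards are zero.

- Option 1 pays, at times $t>n$, the amount $1-3\eta$ at the calm input and $1$ on $n$-biased histories.
- Option 2 pays $1$ at time zero. At times $t>n$, it pays $1$ on coin histories that are not $n$-biased.

A coin history at time $t>n$ contains $t-1\ge n$ tosses. Under $\widehat P$, at each time $n<t\le D$, the expected reward of option 1 is at most $(1-2\eta)/2$, and that of option 2 is at least $(1-\eta)/2$. Option 2 is also strictly better at time zero. Every constant discount therefore selects option 2.

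Under $P_+$, the expected rewards at those times are at least $1-2\eta$ for option 1 and at most $\eta/2$ for option 2. For $\gamma$ close to one, option 1 is therefore optimal with value at least $1-3\eta$, and option 2 has value at most $\eta$.

Under $\nu_{\beta^\star}$, the coin histories have total mass at most $(1-\gamma)/(1-\sqrt{1-\epsilon^2})$. As $\gamma\to1$, the planning value of option 2 thus tends to zero, while that of option 1 tends to $(1-3\eta)/2>0$. So $\pi_{\beta^\star}$ selects option 1. ∎

## 14 Proof of Theorem 3

Let $\theta=\tanh(k\operatorname{artanh}\epsilon)$ and $q=(1+\theta)/2$, so that

$$\frac q{1-q}=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^k.$$

By the gambler's ruin formula, the walk reaches the coin with probability $q$ under $P_+$ and $1-q$ under $P_-$. A history that has reached the calm input contains $k$ more left steps than right steps. On such a history, $q\mu_+=(1-q)\mu_-$.

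**A better planner** Given a task, compute optimal policies $\pi_\pm$ for $P_\pm$, and put $\Delta=r^{\pi_+}-r^{\pi_-}$. The worst-case loss of $\pi_-$ is $\mu_+(\Delta)$, and that of $\pi_+$ is $-\mu_-(\Delta)$. The planner that returns the better of the two loses at most

$$q\mu_+(\Delta)-(1-q)\mu_-(\Delta)\le q\mu_+(\mathcal N)+(1-q)\mu_-(\mathcal N),$$

where $\mathcal N$ is the set of histories that have not reached the calm input. The right side does not depend on the task. Hence

$$\limsup_{\gamma\to1}\Lambda\le q^2+(1-q)^2.$$

**A task that defeats every discount** Choose $n\ge1$ with $\sum_{j\ge n}e^{-j\epsilon^2/8}<1$. Use a menu task of depth $\lceil(1-\gamma)^{-2}\rceil$. Option 1 pays $1$ on $n$-biased histories, and option 2 pays $1$ at time zero. All other rewards are zero.

Under $\widehat P$, the expected undiscounted total reward of option 1 is at most $\sum_{j\ge n}e^{-j\epsilon^2/8}<1$. Every $\beta:\mathcal Z\to[0,1)$ therefore selects option 2.

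Under $P_+$, the probability that the history at time $t$ is $n$-biased tends to $q$ as $t\to\infty$. The planning loss, which is the same for all $\beta$, thus tends to $q$ as $\gamma\to1$.

**The gap** We have $q-q^2-(1-q)^2=\theta(1-\theta)/2$. Subadditivity of $\tanh$ gives $\theta\le k\epsilon\le1/2$. Also $\theta\ge\tanh(k\epsilon)\ge\frac{11}{12}k\epsilon$. Since $k\ge m/3$,

$$\frac{\theta(1-\theta)}2\ge\frac{11}{48}\,k\epsilon\ge\frac{11}{144}\,m\epsilon>\frac{m\epsilon}{14}.$$

The theorem follows for all $\gamma$ close enough to one. ∎
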